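\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\MR}{\mathcal{M}}
\newcommand{\MRl}{\tilde{\mathcal{M}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the equilibrium cycle theorem in ride hailing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the game of Walunj, Singhal, Kavitha and Nair, in which two symmetric ride-hailing platforms set static prices and passengers divide between them according to the probability of taking a ride. Their main theorem concerns the limit of infinitely patient drivers, with a concave, decreasing price response. It says that for an intermediate range of driver supply, an explicit interval of prices is an \textit{equilibrium cycle}.

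We give a short proof of this theorem, starting from the queueing model. One sign computation finds the limiting passenger split for every pair of distinct prices, and shows that the limit game is the classical Bertrand--Edgeworth duopoly. Both properties of the cycle then follow by comparing payoffs with a single number: the opponent's price times the driver supply.
\end{abstract}

\section{Introduction}

A ride-hailing platform that undercuts its rival attracts more passengers, but can serve only as many as its drivers allow. The rival may then prefer to charge a high price to those who remain. Walunj, Singhal, Kavitha and Nair~\cite{WSKN} studied this tension using two symmetric two-sided queues with static prices. When passengers respond to the overall probability of taking a ride, driver impatience vanishes, and driver supply is neither scarce nor abundant, they found an equilibrium cycle~\cite[Theorem~5]{WSKN}. This is an interval of prices that neither platform wants to leave, and within which some platform always wants to move.

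Most of the work behind that theorem lies in finding the limiting payoffs. The passenger split minimizes the gap between two quality of service (QoS) functions. In the limit these functions have flat pieces, so the minimizer need not be unique. The proof in~\cite{WSKN} deals with this separately in each of four price regions. We avoid the limiting minimization problem altogether, by following the \emph{sign} of the gap.

The proof has three parts.
\begin{itemize}
\item We write the limiting probability of taking a ride as one expression, valid at all loads, and obtain it by monotone convergence.
\item We observe that the lower of two prices has no effect on the sign of the limiting gap. This gives one formula for the split at all pairs of distinct prices.
\item We derive both conditions of an equilibrium cycle from one statement about which prices can be improved upon.
\end{itemize}
We add no assumption to those of~\cite{WSKN}, and use none of its results.

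Section~\ref{sec:model} sets up the model, Section~\ref{sec:duopoly} states the results, Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:conclusion} concludes. Appendix~A contains the whole proof of the main theorem. Appendix~B proves two corollaries that the main theorem does not need.

\subsection*{Literature Review}

The model, the limiting payoffs, the notion of an equilibrium cycle and the theorem itself are due to~\cite{WSKN}. So is the use of monotonicity to show that the split is unique before the limit. The stationary distribution is a special case of the BCMP product form~\cite{BCMP}; we verify it directly. The authors of~\cite{WSKN} developed the model further in~\cite{interplay}, and the solution concept in~\cite{EC}. We did not have access to the full texts of these two sequels, so the detailed comparison in Section~\ref{sec:comparison} is with~\cite{WSKN}.

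Price cycles under capacity constraints go back to Edgeworth~\cite{edgeworth}. The duopoly with \emph{efficient rationing}, in which the dearer firm faces market demand less its rival's capacity, was analysed in~\cite{LS,KS,OP}. The endpoints of the cycle and the two moves that drive it, undercutting and jumping to the top, are familiar from that literature, and are also used in~\cite{WSKN}. Myopic price adjustment under capacity constraints is studied in~\cite{BMS}. Our contribution is the short passage from the queues to this classical game, together with the merged verification of the cycle.

\section{Model and Preliminaries}
\label{sec:model}

This section recalls the symmetric model of~\cite{WSKN} with static prices. We write $x^+=\max\{x,0\}$.

\subsection{Passenger arrivals}

Platform $i\in\{1,2\}$ sets a price $\phi_i\in[0,\phi_h]$ and receives a Poisson stream of passengers of rate $\lambda_i$, where $\lambda_1+\lambda_2=\Lambda>0$. A passenger who finds a waiting driver takes the ride with probability $f(\phi_i)$. All other passengers are lost. Throughout, we assume:

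\smallskip
\noindent\textbf{A.} The function $f:[0,\phi_h]\to(0,1]$ is differentiable, concave and strictly decreasing, and $f(0)=1$.
\smallskip

\noindent In~\cite{WSKN}, the concavity is assumed to be strict.

\subsection{Driver behavior}

New drivers join each platform's queue in a Poisson stream of rate $\eta>0$. Each waiting driver leaves for a break at rate $\beta>0$. Rides and breaks end at rate $\nu>0$, after which the driver returns to the queue with probability $p<1$ and otherwise exits. The \emph{driver supply} of a platform is $e:=\eta/(1-p)$. The parameters $\eta,\nu,p$ may differ between the platforms, provided $e$ and $\beta$ are common.

\subsection{Markov model of each platform}

Consider a platform with price $\phi$ and passenger rate $\lambda$. Its state $(n,r)$ counts the drivers who are waiting and those on a ride or break. Put $\mu_0=0$ and $\mu_n=\lambda f(\phi)+n\beta$ for $n\ge1$. The transitions are
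\[
(n,r)\to
\begin{cases}
(n+1,r) & \text{at rate } \eta,\\
(n+1,r-1) & \text{at rate } p\nu r,\\
(n-1,r+1) & \text{at rate } \mu_n,\\
(n,r-1) & \text{at rate } (1-p)\nu r.
\end{cases}
\]
Let $S_\beta(\lambda,\phi)$ be the stationary probability that a driver is waiting, multiplied by $f(\phi)$. This is the probability that an arriving passenger takes a ride. The QoS metric $\mathcal{B}$ of~\cite{WSKN} is $1-S_\beta$. The next two lemmas contain all that we need about the queue (proofs in Appendix~A).

\begin{lemma}\label{lem:queue}
The chain is positive recurrent, and
\begin{equation}\label{eq:S}
S_\beta(\lambda,\phi)=f(\phi)\Big(1-\frac1Z\Big),\qquad
Z=\sum_{n\ge0}\prod_{a=1}^n\frac{e}{\mu_a}.
\end{equation}
The long run revenue rate is almost surely $\phi\lambda S_\beta(\lambda,\phi)$.
\end{lemma}

\begin{lemma}\label{lem:limit}
Fix $\phi$. Then $S_\beta(\lambda,\phi)$ is jointly continuous in $\beta>0$ and $\lambda\ge0$, and strictly decreasing in $\lambda$. As $\beta\downarrow0$,
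\begin{equation}\label{eq:S0}
S_\beta(\lambda,\phi)\to\frac{e}{\max\{e/f(\phi),\,\lambda\}}
\end{equation}
uniformly in $\lambda\in[0,\Lambda]$.
\end{lemma}

\subsection{Passenger split and platform utilities}

Given the two prices, define the QoS gap
\[
g_\beta(t):=S_\beta(t,\phi_1)-S_\beta(\Lambda-t,\phi_2),\qquad t\in[0,\Lambda].
\]
The \emph{Wardrop split} is defined by letting $\lambda_1(\beta)$ minimize $g_\beta^2$, and setting $\lambda_2(\beta)=\Lambda-\lambda_1(\beta)$.

By Lemma~\ref{lem:limit}, $g_\beta$ is continuous and strictly decreasing, so the minimizer is unique. It is the zero of $g_\beta$ if there is one, it is $\Lambda$ if $g_\beta>0$ throughout, and it is $0$ if $g_\beta<0$ throughout. In particular,
\begin{equation}\label{eq:sign}
\sgn g_\beta(t)=\sgn(\lambda_1(\beta)-t)\qquad\text{for }0<t<\Lambda.
\end{equation}
The utility of platform $i$ is its revenue rate at this split,
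\[
\MR_i(\beta):=\phi_i\,\lambda_i(\beta)\,S_\beta(\lambda_i(\beta),\phi_i).
\]

\section{Duopoly with Patient Drivers}
\label{sec:duopoly}

We first identify the game obtained as $\beta\downarrow0$ with the prices held fixed (proof in Appendix~A).

\begin{thm}\label{thm:limit}
Fix $\phi_1,\phi_2$. If $\phi_1=\phi_2$, then $\lambda_1(\beta)=\Lambda/2$ for all $\beta>0$. If $\phi_1>\phi_2$, then
\[
\lim_{\beta\downarrow0}\lambda_1(\beta)=\Big(\min\Big\{\Lambda-\frac{e}{f(\phi_1)},\ \frac\Lambda2\Big\}\Big)^+ .
\]
For all prices, $\MR_i(\beta)\to\MRl(\phi_i,\phi_{-i})$ as $\beta\downarrow0$, where
\begin{equation}\label{eq:BE}
\MRl(x,y):=
\begin{cases}
x\min\{e,\ \Lambda f(x)\} & \text{if } x<y,\\
x\min\{e,\ \Lambda f(x)/2\} & \text{if } x=y,\\
x\min\{e,\ (\Lambda f(x)-e)^+\} & \text{if } x>y.
\end{cases}
\end{equation}
Both $\lambda_i(\beta)$ and $\MR_i(\beta)$ are continuous in $\beta>0$.
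\end{thm}

We call the game with payoffs~\eqref{eq:BE} the \emph{limit game}. These are the payoffs listed by price region in~\cite[Table~I]{WSKN}. In the form~\eqref{eq:BE}, they are recognizable as those of the Bertrand--Edgeworth duopoly with demand $\Lambda f$, capacity $e$ per firm, and efficient rationing.

\begin{defn}[Equilibrium cycle \cite{WSKN}]\label{def:EC}
A closed interval $I\subseteq[0,\phi_h]$ is an equilibrium cycle if the following hold.

(i) A platform that prices outside $I$, against an opponent who prices in $I$, can strictly gain by moving to a price in $I$.

(ii) When both platforms price in $I$, at least one can strictly gain by moving to another price in $I$.
\end{defn}

Let $m(x):=(\Lambda f(x)-e)x$. By \textbf{A}, the derivative $m'(x)=\Lambda(f(x)+xf'(x))-e$ is strictly decreasing. Hence $m$ has a unique maximizer $U$ on $[0,\phi_h]$. Put
\[
L:=m(U)/e .
\]
These are the prices called $\phi_U^*$ and $\phi_L^*$ in~\cite{WSKN}. We can now state the main theorem (proof in Appendix~A).

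\begin{thm}\label{thm:EC}
If $e<\Lambda$ and $\Lambda f(U)<2e$, then $0<L<U$, and $I=[L,U]$ is an equilibrium cycle of the limit game.
\end{thm}

This contains~\cite[Theorem~5]{WSKN}. The hypotheses there are $e<\Lambda$ and $\underline\phi<U\le\min\{\phi_h,\bar\phi\}$, where $\underline\phi=f^{-1}(2e/\Lambda)$ and $\bar\phi=f^{-1}(e/\Lambda)$, each set to $0$ when undefined. They give $\Lambda f(U)<2e$ whenever $2e/\Lambda$ lies in or above the range of $f$. If it lies below that range, both thresholds are $0$ and those hypotheses cannot hold.

Two corollaries complete the picture (proofs in Appendix~B). The first gives the non-existence of pure equilibria asserted in~\cite{WSKN}. It also gives uniformity and minimality properties, of the kind required by the later notion of equilibrium cycle in~\cite{EC}.

\begin{cor}\label{cor:strong}
Under the hypotheses of Theorem~\ref{thm:EC}, the following hold in the limit game.

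(a) There is no pure Nash equilibrium.

(b) The deviations in Definition~\ref{def:EC} can be chosen to earn strictly more than every price outside $I$.

(c) Let $E_1,E_2\subseteq I$ be nonempty and closed. Suppose that for each $i$ and each $y\in E_{-i}$, some price in $E_i$ earns strictly more against $y$ than every price outside $E_i$. Then $E_1=E_2=I$.
\end{cor}

The second treats the remaining parameters, and recovers~\cite[Theorems~4 and~6]{WSKN}.

\begin{cor}\label{cor:other}
The following hold in the limit game.

(a) If $\Lambda f(U)\ge2e$, and $y$ is the largest price with $\Lambda f(y)\ge2e$, then $(y,y)$ is a Nash equilibrium.

(b) If $e\ge\Lambda$, and the price $\delta$ satisfies $\sup_{x\le\delta}\Lambda xf(x)<\epsilon$, then $(\delta,\delta)$ is an $\epsilon$-Nash equilibrium.
\end{cor}

\section{Comparison}
\label{sec:comparison}

\noindent\textbf{The passenger split:} This is the main saving. The proof of~\cite[Theorem~3]{WSKN} proposes a limiting split in each of four price regions. In three of them it argues uniqueness, partly through further subcases, and applies the Maximum Theorem. The fourth needs a separate estimate at positive $\beta$. Here the identity~\eqref{eq:key} produces the split and, together with~\eqref{eq:sign}, proves convergence to it, whether or not it lies on the boundary.

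We settle ties by symmetry before passing to the limit, and this order matters. At a common price $y$ with $\Lambda f(y)<2e$, the limiting gap vanishes on an interval around $\Lambda/2$. Thus the uniqueness claimed in Case~1 of that proof fails at every tie in the cycle, although the split stated there is correct.

\smallskip
\noindent\textbf{The queue:} Monotone convergence replaces the separate underload and overload estimates of~\cite[Lemma~4]{WSKN}. One application of PASTA replaces the renewal reward argument and the exchange of limits in~\cite[Lemmas~3 and~6]{WSKN}. Those two lemmas also allow state-dependent prices, which the theorem does not involve.

\smallskip
\noindent\textbf{The cycle:} The proof of~\cite[Theorem~5]{WSKN} chooses a deviation in each of six cases, three for each condition. Here the bounds~\eqref{eq:good} and~\eqref{eq:bad} give both conditions at once.

\section{Conclusion}
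\label{sec:conclusion}

For symmetric platforms with static prices, a split governed by the probability of taking a ride turns into efficient rationing as drivers become patient. The sign of the QoS gap is enough to see this, and the equilibrium cycle is then Edgeworth's price cycle. Like the original theorem, our equilibrium results concern the limit game; we make no claim about equilibria at a fixed $\beta>0$.

\section*{Appendix A}

\textbf{Proof of Lemma~\ref{lem:queue}:}
Consider the weights
\[
w(n,r)=\frac{(e/\nu)^r}{r!}\prod_{a=1}^n\frac{e}{\mu_a},
\]
which are summable because $\mu_a\ge a\beta$. The flows into $(n,r)$ along the four types of transition, divided by $w(n,r)$, are
\[
(1-p)\mu_n,\qquad p\mu_n,\qquad \nu r,\qquad \eta,
\]
in the order listed in Section~\ref{sec:model}. Their sum is the rate of leaving $(n,r)$, so $w$ is invariant. The chain is irreducible. It does not explode, since $n+r$ grows only through a Poisson stream. It is therefore positive recurrent, and its time averages converge almost surely to the normalized weights~\cite[Theorems~3.5.3 and~3.8.1]{norris}. These give $\{n=0\}$ probability $1/Z$, which proves~\eqref{eq:S}.

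The passengers willing to pay $\phi$ form a Poisson stream of rate $\lambda f(\phi)$, whose future is independent of the history of the chain. Such arrivals see time averages (PASTA~\cite{wolff}). So rides start at long run rate $\lambda f(\phi)(1-1/Z)$, and each pays $\phi$. \eop

\medskip
\textbf{Proof of Lemma~\ref{lem:limit}:}
For $n\ge1$, the $n$th term of $Z$ is continuous, is strictly decreasing in both $\lambda$ and $\beta$, and is at most $(e/\beta)^n/n!$. This gives the continuity and monotonicity. As $\beta\downarrow0$, monotone convergence gives
\[
Z\uparrow\sum_{n\ge0}\Big(\frac{e}{\lambda f(\phi)}\Big)^n,
\quad\text{so}\quad
1-\frac1Z\uparrow\min\Big\{1,\frac{e}{\lambda f(\phi)}\Big\},
\]
where $e/0=\infty$ and the sum may be infinite. This is~\eqref{eq:S0}. The convergence is monotone and the limit is continuous on $[0,\Lambda]$, so it is uniform by Dini's theorem. \eop

\medskip
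\textbf{Proof of Theorem~\ref{thm:limit}:}
Write $f_i=f(\phi_i)$ and $k_i=e/f_i$. By the uniform convergence in Lemma~\ref{lem:limit},
\begin{equation}\label{eq:rev}
\lambda_i(\beta)\to\ell_i\quad\Longrightarrow\quad
\MR_i(\beta)\to\phi_i\min\{e,f_i\ell_i\}.
\end{equation}
If $\phi_1=\phi_2$, then $g_\beta(\Lambda/2)=0$. So the split is equal, and~\eqref{eq:rev} gives the middle line of~\eqref{eq:BE}.

Otherwise, label the platforms so that $\phi_1>\phi_2$. By~\eqref{eq:S0}, $g_\beta(t)$ has a limit $g_0(t)$, and
\begin{align}
\sgn g_0(t)&=\sgn\big(\max\{k_2,\Lambda-t\}-\max\{k_1,t\}\big)\nonumber\\
&=\sgn\big(\Lambda-t-\max\{k_1,t\}\big)\nonumber\\
&=\sgn(c-t),\label{eq:key}
\end{align}
where $c:=\min\{\Lambda-k_1,\Lambda/2\}$. The second equality holds because $k_2<k_1$.

Compare~\eqref{eq:key} with~\eqref{eq:sign}. For each $t\in(0,\Lambda)$ other than $c$, the point $\lambda_1(\beta)$ lies on the same side of $t$ as $c$ does, once $\beta$ is small. Hence $\lambda_1(\beta)\to\ell_1:=c^+$, and
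\[
\lambda_2(\beta)\to\ell_2:=\min\{\Lambda,\max\{k_1,\Lambda/2\}\}.
\]
It remains to substitute in~\eqref{eq:rev}. Since $\Lambda f_1/2$ is the average of $e$ and $\Lambda f_1-e$, we have $\min\{e,f_1\ell_1\}=\min\{e,(\Lambda f_1-e)^+\}$. Since $f_2k_1>e$, we have $\min\{e,f_2\ell_2\}=\min\{e,\Lambda f_2\}$. This proves~\eqref{eq:BE}.

Finally, $g_\beta(t)$ is continuous in $\beta>0$ for each $t$. By~\eqref{eq:sign}, so is $\lambda_1(\beta)$, and hence so is $\MR_i(\beta)$. \eop

\medskip
\textbf{Proof of Theorem~\ref{thm:EC}:}
Since $\Lambda f(0)>e$, the function $m$ takes positive values. So $m(U)>0$, which gives $U>0$ and $\Lambda f(U)>e$. The hypothesis $\Lambda f(U)<2e$ gives $eL=m(U)<eU$, so $0<L<U$. In turn $m(L)<m(U)=eL$, which says that $\Lambda f(L)<2e$. As $f$ is decreasing,
\begin{equation}\label{eq:band}
e<\Lambda f<2e\quad\text{on } I.
\end{equation}

Fix the opponent's price $y\in I$. First,
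\begin{equation}\label{eq:good}
\sup_{z\in I}\MRl(z,y)\ge ey .
\end{equation}
Indeed, by~\eqref{eq:BE} and~\eqref{eq:band}, each $z\in[L,y)$ earns $ez$; and if $y=L$, then $z=U$ earns $m(U)=ey$. Second,
\begin{equation}\label{eq:bad}
\MRl(x,y)<ey\qquad\text{for all } x\notin(y,U].
\end{equation}
Indeed, a price $x<y$ earns at most $ex$, the price $y$ earns $y\Lambda f(y)/2<ey$, and a price $x>U$ earns at most $m(x)^+<m(U)\le ey$.

Thus, against $y$, \emph{every price outside $(y,U]$ is strictly beaten by a price in $I$.} Applied to a price outside $I$, this is condition~(i). Applied to the platform with the weakly lower price, it is condition~(ii). \eop

\section*{Appendix B}

\textbf{Proof of Corollary~\ref{cor:strong}:}
By~\eqref{eq:BE} and~\eqref{eq:band}, the price $U$ earns at least $m(U)=eL$ against every price. A price below $L$ always earns less than $eL$.

(a) Let $x\le y$ be equilibrium prices. Both earn at least $eL$, so $x\ge L$. If $x<y$, then $m(y)^+\ge m(U)$, so $y=U$. This contradicts condition~(ii). If $x=y$, then $\Lambda f(y)/2<\min\{e,\Lambda f(y)\}$, so a slight undercut is profitable.

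(b) Against $y\in I$, a price $x>U$ also earns less than $eL$. So $U$ beats every price outside $I$. Take the better of $U$ and the deviation given by Theorem~\ref{thm:EC}.

(c) Let $y\in E_{-i}$ with $y>L$. Against $y$, every price earns less than $ey$: this follows from~\eqref{eq:bad}, and from the bound $eL$ for prices above $y$. Hence all prices slightly below $y$ beat the price supplied by the hypothesis, and must lie in $E_i$. As $E_i$ is closed, $y\in E_i$ too.

So the closed set $E=E_1\cup E_2$ contains a left neighbourhood of each of its points above $L$. It therefore contains $[L,y]$ whenever it contains $y$. In particular $L\in E$. Since $U$ is a best response to $L$, the hypothesis gives $U\in E$, and so $E=I$. We saw that the points of $E$ above $L$ lie in both sets. Taking closures gives $E_1=E_2=I$. \eop

\medskip
\textbf{Proof of Corollary~\ref{cor:other}:}
(a) We have $\MRl(y,y)=ey$, and lower prices earn less. If a price $x>y$ is available, then $\Lambda f(y)=2e$. Since $y\ge U$ and $m$ is concave, $x$ earns at most $m(x)^+\le m(y)=ey$.

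(b) Against $\delta$, a higher price earns $0$, and a price $x\le\delta$ earns at most $\Lambda xf(x)<\epsilon$. All payoffs are nonnegative, so no deviation gains $\epsilon$. \eop

\end{document}
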